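# A Lower Bound for Backtracking on Random Constraint Satisfaction Problems with Large Fixed Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li showed that the simplest backtracking algorithm uses $e^{nF(r)+o(n)}$ nodes on average on Model GB, for an explicit function $F$. In this paper we determine how much of this cost can be saved when the domain size $d$ is a large constant. We assume that the arity $k$ is fixed, the tightness $p$ is below $1/d$, and the ratio of constraints to variables is $r=\rho\ln d/p$ for a fixed $\rho>1/k$. Then $F(r)$ has order $\ln d$. We consider all algorithms that branch on the individual values of a variable, in any dynamic variable order, and prune by local consistency on up to $n/\ln^2 d$ variables. It is proved that, with high probability, each of them needs at least
$$\exp\Big(n\Big[F(r)-C\,\frac{(\ln\ln\ln d)^2}{\ln d}\Big]\Big)$$
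nodes to find all solutions or prove that there is none. So the factor by which these algorithms can reduce the base of the exponential tends to 1 as $d$ grows. The correction term is optimal up to the constant $C$, since forward checking with a fixed variable order already saves an amount of this order.

## 1. Introduction

A *constraint satisfaction problem* (CSP) has $n$ variables, each with $d$ possible values, and a collection of constraints. A *constraint* has a *scope* of $k$ variables and forbids some combinations of values on them. We call a pair (variable, value) a *point*. An *assignment* is a set of points on distinct variables, and a *tuple* is an assignment of size $k$. A *conflict* is a tuple that some constraint forbids. An assignment is *consistent* if it contains no conflict, and a consistent assignment of size $n$ is a *solution*. A point $z$ on a variable not assigned by $\sigma$ is *live* under $\sigma$ if no conflict consists of $z$ and $k-1$ points of $\sigma$. As in [19], the task is to list all solutions, which for an unsatisfiable instance means proving that there is none.

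Backtracking is usually improved by choosing the next variable dynamically and by pruning with local consistency. The following definition covers such pruning. An assignment $\sigma$ is *$w$-robust* if there is a nonempty family $\mathcal F$ of assignments to the other variables such that:

- $\mathcal F$ is closed under taking subsets;
- $\sigma\cup\tau$ is consistent for every $\tau\in\mathcal F$;
- every $\tau\in\mathcal F$ with $|\tau|<w$ can be extended within $\mathcal F$ to any given further variable.

This is the game description of strong $w$-consistency [14]. Every subset $\sigma'$ of a $w$-robust $\sigma$ is $w$-robust, as shown by the family of sets $\tau\cup\sigma''$ with $\tau\in\mathcal F$ and $\sigma''\subseteq\sigma\setminus\sigma'$. We study all algorithms of the following form.

*Algorithm: Backtracking with look-ahead $w$*

*Input: A CSP instance*

*Output: Its solutions*

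*Start by visiting the empty assignment. To visit a node $\sigma$:*

1. *If $|\sigma|=n$, report $\sigma$ if it is consistent, and return.*
2. *If $\sigma$ is not $w$-robust, the algorithm may return.*
3. *Choose an unassigned variable $v$ by any rule.*
4. *Visit $\sigma\cup\{(v,a)\}$ for each value $a$. Children that are not $w$-robust may be skipped.*

Forward checking [11] expands exactly the consistent nodes at which every unassigned variable has a live point, so it has look-ahead 1. Maintaining arc consistency has look-ahead $k$, and maintaining strong $w$-consistency has look-ahead $w$. Conflict-directed backjumping does no better than plain backtracking with a suitable rule in step 3 [8].

An *ordering* is the complete $d$-ary tree of depth $n$ produced by some rule in step 3 when nothing is pruned. Let $T_w$ be the minimum, over all orderings, of the number of $w$-robust nodes. Ancestors of robust nodes are robust, so every algorithm with look-ahead $w$ visits at least $T_w$ nodes. The ordering may depend on the whole instance, and the time spent finding it is not counted.

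Our instances come from the model of Xu and Li [19].

**Model GB**

Step 1. *Draw $rn$ scopes independently and uniformly from the $k$-element sets of variables.*

Step 2. *For each of them, independently forbid a uniformly random set of exactly $pd^k$ tuples.*

Following Purdom's work on a related model [18], Xu and Li analyzed backtracking with a fixed variable order. For $p<1/d^{k-1}$ they obtained a sharp estimate of the average number of nodes, whose exponential part is $e^{nF(r)}$ with
$$F(r)=\max_{0\le x\le1}\big[x\ln d+r\ln(1-px^k)\big].$$
Their calculation gives the same exponent for every $p$ if constraints are tested only when fully assigned.

Lower bounds for whole classes of algorithms come from resolution complexity, beginning with Chvátal and Szemerédi [9]. Mitchell [15] proved bounds of the form $2^{\Omega(n)}$ for random CSPs. Molloy and Salavatipour [16] determined for which $k$, $d$ and $p$ such bounds hold. Xu and Li [20] proved a bound of this form for tree-like resolution with growing domains. For random $k$-SAT, the results of [4] and [5] give nearly matching powers of $r$ in the exponent. These lower bounds apply to more forms of reasoning than we consider, but they do not identify the base of the exponential. In particular, they leave open whether a good ordering and propagation can save most of $F(r)$.

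This paper shows that they save very little when $d$ is large. We fix $k\ge2$ and $1/k<\rho_1\le\rho_2$, and assume throughout that
$$0<p<1/d,\qquad \rho_1\le\rho\le\rho_2,\qquad\text{where }\rho=\frac{pr}{\ln d}.\tag{1}$$
The first condition includes the range of [19]. It cannot be relaxed, since instances with $p\ge1/d$ are trivially insoluble [1], [16]. For large $d$, the value $\rho=1$ corresponds to the first moment bound for satisfiability. The range $\rho>1/k$ corresponds to the case in [19] where the maximum defining $F(r)$ is interior. Under (1), and for $1\le w\le n/\ln^2d$, we prove that the best possible saving in the exponent has order
$$\varepsilon_d=\frac{(\ln\ln\ln d)^2}{\ln d}.$$

We count nodes by a random walk down the tree, as in Prover–Delayer games [7], [17], and use a closure operation of the kind found in [2]. The walk takes its values from short random lists, a device resembling palette sparsification [3]. Two further steps give the required precision. The lists are renewed many times, with the robustness obtained from the old lists used to repair the new ones. Near the widest level of the tree, where a union bound over all assignments is too weak, we show that the bad continuations of a node lie in a few small clusters.

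Section 2 establishes the properties of Model GB that we need. In Section 3 they are used to count nodes in an arbitrary ordering. Section 4 gives the lower bound and the matching analysis of forward checking.

## 2. Probabilistic analysis of Model GB

Constants in $O(\cdot)$ depend only on $k,\rho_1,\rho_2$. We take $d$ sufficiently large in terms of these, and then let $n\to\infty$ with $d,p,r$ fixed. "With high probability" (w.h.p.) refers to this limit. We write $X\sim Y$ if $X/Y$ is arbitrarily close to 1 when first $d$ and then $n$ is large enough.

We work with a Poisson number of constraints, of mean $rn$. The numbers of copies of the different possible constraints are then independent Poisson variables. Adding constraints cannot increase $T_w$ or the size of the forward checking tree with a fixed order. The Poisson number lies on each side of $rn$ with probability tending to $1/2$. Hence w.h.p. lower bounds transfer to Model GB, and upper bounds on averages transfer with a factor of at most 3.

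We use the following facts about negative association [10], [13]. The indicators of a uniform subset of fixed size are negatively associated, and so are indicators of which at most one equals 1. The property is preserved by independent unions and by taking increasing functions of disjoint subfamilies. It implies the Chernoff bounds. Also, for nonnegative functions of disjoint subfamilies that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

Put
$$\ell=\ln d,\qquad \nu=\frac{prn}{\binom nk},\qquad s_i=d\exp\Big(-\nu\binom i{k-1}\Big).$$
A given tuple is forbidden by a Poisson number of constraints with mean $\nu$. Thus $s_i$ is the expected number of live points of an unassigned variable under a fixed assignment of size $i$.

The function $g(x)=\ell(x-\rho x^k)$ has its maximum at $\xi=(k\rho)^{-1/(k-1)}$, which is bounded away from 0 and 1. We have $\ln s_i=g'(i/n)+o(1)$ and
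$$\sum_{j<i}\ln s_j=i\ell-\nu\binom ik=ng(i/n)+o(n),\qquad F(r)=g(\xi)+O(\ell/d).\tag{2}$$
Let $\kappa=-g''(\xi)=(k-1)\ell/\xi$ and $K=20k$. Levels with $2\le s_i\le\ell^{3K}$ satisfy $\xi-i/n=O(\ln\ell/\ell)$. For such levels $i<j$, Taylor's formula gives
$$\ln\frac{s_i}{s_j}\sim\frac{\kappa(j-i)}n,\qquad g(\xi)-g(i/n)\sim\frac{(\ln s_i)^2}{2\kappa}.\tag{3}$$

The remaining parameters are
$$h_1=\lceil\ell^2\rceil,\quad h_2=\lceil\ln^2\ell\rceil,\quad w_j=\Big\lceil\frac n{\ell h_j^{5k}}\Big\rceil,\quad u_j=\frac{w_j}{h_j}\ \ (j=1,2),\quad u_0=nd^{-6k-8}.$$
Note that $u_1\ge n\ell^{-10k-4}$ and $w_2\ge n/\ell^2$.

The first lemma is a quantitative form of standard width arguments. It is proved in the appendix.

**Lemma 1.** *W.h.p. the empty assignment is $2u_0$-robust.*

Under an assignment of size $i$, call an unassigned variable *regular* if its number of live points is between $(1-3/\ell)s_i$ and $(1+3/\ell)s_i$.

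**Lemma 2.** *W.h.p. every assignment whose size $i$ satisfies $s_i\ge\ell^K$ has at most $u_1$ irregular variables.*

*Proof.* Fix the assignment and an unassigned variable $v$. The number $N$ of constraints on $v$ and $k-1$ assigned variables is Poisson with mean $\mu=p^{-1}\ln(d/s_i)\le\ell/p$. So $|N-\mu|\le1/(p\ell)$ except with probability $2e^{-d/(4\ell^3)}$.

Given such an $N$ and the scopes, the liveness indicators of the points of $v$ are negatively associated. Their sum has mean $d(1-p)^N$, which is within $2s_i/\ell$ of $s_i$. By the Chernoff bounds and $s_i\le d$, the variable $v$ is irregular with probability at most $4e^{-s_i/(4\ell^3)}$.

These events are independent for different $v$. The probability that more than $u_1$ of them occur is at most $2^n(4e^{-s_i/(4\ell^3)})^{u_1}\le e^{-n\ell^2}$. There are $(d+1)^n$ assignments, and the lemma follows. ∎

We next describe the short lists. Let $\sigma$ be an assignment, $L$ a set of points on unassigned variables, $Y$ a set of unassigned variables, and $\tau$ an assignment to a subset of $Y$. Define $\mathcal C(\sigma,L,Y,\tau)$ to be the set of tuples that lie in $\sigma\cup\tau\cup L$, meet $L$, and involve at least two variables of $Y$.

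Let $(h,w)$ be $(h_1,w_1)$ or $(h_2,w_2)$, and let $u_0\le u\le w/h$. We call $L$ *sparse* if $\mathcal C(\sigma,L,Y,\tau)$ contains at most $h|Y|$ conflicts whenever $u\le|Y|\le4w$ and the points of $\tau$ are live under $\sigma$. For $s\ge h^4$, we call $\sigma$ *$(h,u,s)$-spread* if each unassigned variable can be given a *pool* of its live points so that:

1. at most $u$ pools are empty, and the others have at least $s$ points;
2. if a *list* of $h^4$ points is drawn uniformly and independently from each nonempty pool, the union of the lists is sparse with probability at least $1/2$.

The failure probability for one family of lists is too large for a union bound over $\sigma$. We therefore treat many disjoint families together.

**Lemma 3.** *Let $A$ be a set with at most $D$ points on each variable, where $\ln(e(D+1)n/u)\le h/(2k)$. Let $\sigma_1,\dots,\sigma_M$ be assignments. Let $L^1,\dots,L^M$ be disjoint sets of points, where $L^j$ has at most $h^4$ points on each variable and none on the variables of $\sigma_j$. A test for $j$ is a set $\mathcal C(\sigma_j,L^j,Y,\tau)$ with $u\le|Y|\le4w$ and $\tau\subseteq A$. Let $\mathcal I$ be a random set of tuples such that*
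$$E\,e^{|\mathcal I\cap\mathcal C|}\le e^{4\nu|\mathcal C|}\tag{4}$$
*for every union $\mathcal C$ of tests for distinct indices. Say that $j$ fails if one of its tests contains more than $h|Y|$ members of $\mathcal I$. Then the probability that at least $M/8$ indices fail is at most $e^{-Mhu/(40k)}$.*

*Proof.* A test with $|Y|=y$ has at most $\binom y2\binom{n-2}{k-2}(h^4+1)^k$ members. Multiplied by $4\nu$, this is $O(\ell h^{4k}y^2/n)\le y$, by the choice of $w$.

Fix one test, with $|Y|=y_j$, for each $j$ in a set $J$. A tuple belongs to at most $k$ of these tests, because the sets $L^j$ are disjoint. If all the tests exceed their bounds, their union therefore contains at least $(h/k)\sum y_j$ members of $\mathcal I$. By (4), this has probability at most $\prod_{j\in J}e^{-(h/k-1)y_j}$.

Each index has at most $\binom ny(D+1)^y\le e^{hy/(2k)}$ tests with $|Y|=y$. Summing over tests shows that all indices in $J$ fail with probability at most $e^{-|J|hu/(4k)}$. There are at most $2^M$ choices of $J$, and $u$ is linear in $n$, so the bound follows. ∎

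We apply this lemma together with the following observation:
$$\text{if }0\le X\le M\text{ and }EX\ge M/4,\text{ then }\Pr(X\ge M/8)\ge1/8.\tag{5}$$
Call an assignment *narrow* if every unassigned variable has at most $2\ell^{2K}$ live points.

**Lemma 4.** *The following hold w.h.p.*

*(a) The empty assignment is $(h_1,u_0,d)$-spread.*

*(b) Every assignment of size $i$ with $s_i\ge\ell^K$ is $(h_1,u_1,(1-3/\ell)s_i)$-spread.*

*(c) Every narrow assignment of size $i$ with $s_i\ge\ell^K$ is $(h_2,u_1,(1-3/\ell)s_i)$-spread.*

*Proof.* Fix $\sigma$ and expose the constraints with at most one unassigned variable. This determines the set $A$ of live points. The pool of a regular variable consists of all its live points, and the other pools are empty. No pool is empty in (a). In (b) and (c), Lemma 2 bounds the number of empty pools.

Let $M=\lceil\ell^{10k+6}\rceil$. Since $Mh^4\le\ell^K/2$, we can draw $M$ disjoint random lists from each nonempty pool. This gives disjoint sets $L^1,\dots,L^M$, each distributed as in the definition of spread.

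We apply Lemma 3 with all $\sigma_j=\sigma$ and with $\mathcal I$ the set of conflicts. In (a) and (b) take $D=d$, so that $\ln(e(D+1)n/u)=O(\ell)$. In (c) take $D=2\ell^{2K}$, so that this logarithm is $O(\ln\ell)$. The condition on $D$ holds in each case.

To check (4), note that tests involve only unexposed constraints. A scope carries $N\le M(h^4+1)^k\le d/2$ members of $\mathcal C$. If a random constraint on this scope forbids $X$ of them, then
$$Ee^X\le(1+(e-1)p)^N\le1+4pN.$$
The exponential formula for Poisson sums now gives (4).

By Lemma 3 and (5), condition 2 in the definition of spread is violated with probability at most $8e^{-Mhu/(40k)}$. This tends to 0 in (a). In (b) and (c) we have $Mu_1\ge n\ell^2$, so we can sum over all $(d+1)^n$ assignments. ∎

Lemma 4 applies while $s_i$ is at least a power of $\ell$. We need to continue until $s_i$ is a power of $\ln\ell$. Let $i_1$ be the last level with $s_i\ge\ell^K$, let $i_2$ be the last level with $s_i\ge h_2^K$, and put
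$$t=Kn\ln\ell/\kappa.$$
A *base* is a consistent narrow assignment $\beta$ with $\ell^{2K}/2\le s_{|\beta|}\le\ell^{2K}$. By (3), every base satisfies
$$i_1-|\beta|\sim t,\qquad i_2+w_2-|\beta|\le3t=O(n\ln\ell/\ell).\tag{6}$$

**Lemma 5.** *W.h.p., for every base $\beta$ and every level $i$ with $i_1<i\le i_2$, at most $\ell^{3Kt/4}$ consistent extensions of $\beta$ of size $i$ are not $(h_2,u_2,(1-2/h_2)s_i)$-spread.*

*Proof.* Write $h=h_2$, $s=(1-2/h)s_i$, $D=2\ell^{2K}$ and $m=\lceil\ell^4\rceil$. Call two extensions $\sigma,\sigma'$ of size $i$ *far* if $|\sigma\setminus\sigma'|\ge t/4$. A consistent extension adds only points that are live under $\beta$. Hence the number of consistent extensions that are not far from a given one is at most
$$2^{3t}(4enD/t)^{t/4}\le\ell^{(K+1)t/2}.$$
By taking a maximal pairwise far family of extensions that are not spread, we see that it suffices to prove the following: *among any $m$ pairwise far consistent extensions, at least one is spread.*

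**Step 1: independent conflicts.** Fix $\beta$ and $i$, and expose the constraints with at most one variable outside $\beta$. We may assume that $\beta$ is a base and, by Lemma 2, that it has at most $u_1$ irregular variables. Let $A$ be its set of live points. Call a tuple *relevant* if it lies in $\beta\cup A$ and has at least two points in $A$. Each scope carries at most $D^k$ relevant tuples.

The constraints that forbid exactly one relevant tuple produce these tuples independently, each at a Poisson rate of at most $\nu$. By adding independent extra tuples, we enlarge the result to a set $\mathcal I$ that contains each relevant tuple independently with probability $1-e^{-\nu}$.

Let $\mathcal E$ be the set of relevant tuples forbidden by the other constraints. Then
$$Ee^{|\mathcal E|}\le\exp\Big(rn\sum_{j\ge2}(eD^kp)^j\Big)\le e^n.$$
So $|\mathcal E|\le n\ell^2$ except with probability $e^{n-n\ell^2}$, which can be summed over all $\beta$ and $i$. Every relevant conflict lies in $\mathcal I\cup\mathcal E$.

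**Step 2: disjoint pools.** Fix pairwise far extensions $\sigma_1,\dots,\sigma_m\subseteq\beta\cup A$ of size $i$, and let $Z$ be their union. Let $z\in A\setminus Z$ be a point on a variable $v$. For each $j$ such that $\sigma_j$ does not assign $v$, let $B_j(z)$ be the event that no member of $\mathcal I$ consists of $z$ and $k-1$ points of $\sigma_j$. These events depend only on tuples whose sole point outside $Z$ is $z$. Hence the collections of events belonging to different points $z$ are independent.

Counting tuples and using (3), we get, for distinct such indices $j,j'$,
$$\Pr(B_j(z))=\frac{s_i}{s_{|\beta|}},\qquad \Pr(B_{j'}(z)\mid B_j(z))=\frac{s_i}{s_{|\sigma_j\cap\sigma_{j'}|}}\le\ell^{-K/5}.$$
Put $z$ into $P^j_v$ if $B_j(z)$ is the only one of its events that occurs. The sets $P^j_v$ are disjoint. Since $m\ell^{-K/5}\le1/\ell$,
$$\Pr(z\in P^j_v\mid B_j(z))\ge1-1/\ell.\tag{7}$$

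Suppose that $v$ is regular under $\beta$ and unassigned by $\sigma_j$. At most $m$ of its points lie in $Z$, so $E|P^j_v|\ge(1-5/\ell)s_i$. Call such a pair $(j,v)$ *short* if $|P^j_v|<s$. This has probability at most $e^{-s_i/(3h^2)}$.

The indicators of $z\in P^j_v$ are negatively associated. With $y=\lceil mu_2/8\rceil$, the probability of at least $y$ short pairs is therefore at most
$$\binom{mn}{y}e^{-yh^{K-2}/3}\le e^{-mnh^2/\ell}.\tag{8}$$

Suppose there are fewer than $y$ short pairs. Then at most $m/4$ indices $j$ occur in more than $u_2/2$ of them. The tuples of $\mathcal E$ contain at most $kn\ell^2$ points. By disjointness, at most $m/4$ indices have more than $4kn/\ell^2$ of these points in $\bigcup_vP^j_v$. Call the remaining indices *sound*. There are at least $m/2$ of them.

**Step 3: sparse lists.** Condition on the outcomes of all the events $B_j(z)$. From each $P^j_v$ of size at least $s$, draw $m'=h^{5k+3}$ disjoint random lists of $h^4$ points. This gives $M=mm'$ disjoint unions of lists, with $m'$ of them belonging to each $\sigma_j$. We apply Lemma 3 to them with $A$, $\mathcal I$ and $u=u_2$. Its condition on $D$ holds as in Lemma 4(c).

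To check (4), note that every tuple in a test is relevant and contains a point of some $P^j_v$. Tuples with two or more points outside $Z$ are unaffected by the conditioning. Group the other tuples by their unique point $z$ outside $Z$. The groups remain independent.

For $z\in P^j_v$, we have conditioned on $B_j(z)$, which only removes tuples, and on a further event whose conditional probability is at least $1/2$ by (7). Let the group have $N$ tuples, of which $X$ lie in $\mathcal I$. The conditional expectation of $e^X$ is then at most
$$1+2(Ee^X-1)\le(Ee^X)^2\le e^{2(e-1)\nu N},$$
where the expectations shown are unconditional. This proves (4).

Call $j$ *dense* if one random union of lists for $\sigma_j$ fails, in the sense of Lemma 3, with probability greater than $1/2$ given $\mathcal I$. By Lemma 3 and (5), the probability that at least $m/2$ indices are dense is at most
$$8e^{-mm'w_2/(40k)}\le8e^{-mnh^2/\ell}.\tag{9}$$

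**Step 4: conclusion.** Outside the events in (8) and (9), some sound index $j$ is not dense. Use the sets $P^j_v$ as pools for $\sigma_j$, but empty the pool of $v$ if $v$ is irregular under $\beta$, if $(j,v)$ is short, or if $P^j_v$ meets a tuple of $\mathcal E$. At most $u_1+u_2/2+4kn/\ell^2\le u_2$ pools are emptied.

Every relevant conflict meeting a remaining pool lies in $\mathcal I$. Hence the remaining pools consist of points live under $\sigma_j$, and their lists are sparse with probability at least $1/2$. So $\sigma_j$ is spread.

There are at most $n(d+1)^n$ choices of $\beta$ and $i$. For each, the number of choices of $\sigma_1,\dots,\sigma_m$ is $e^{O(mt\ln\ell)}$. The product is $e^{O(mnh/\ell)}$, so the bounds (8) and (9) sum to $o(1)$. ∎

## 3. The number of nodes in a search tree

We first show that a robust and spread node has many robust descendants. This statement is deterministic. We then apply it repeatedly.

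**Lemma 6.** *Let $h,w,u,s$ be as in the definition of spread. Suppose that $\sigma$ is $2u$-robust and $(h,u,s)$-spread, and that $|\sigma|+w\le n$. In every ordering of the remaining variables, at least $\frac12s^{(1-6/h)w}$ of the nodes $w$ levels below $\sigma$ are $w$-robust.*

*Proof.* Draw lists $L_v$ from the pools, conditioned on their union $L$ being sparse. Let $\mathcal F$ witness the robustness of $\sigma$.

**Step 1: repairing the lists.** We maintain a set $Y$ of variables and an assignment $\tau\in\mathcal F$ to it. Initially $Y$ consists of the variables with empty pools. Let $G$ be the multigraph on the variables not assigned by $\sigma\cup\tau$, in which each conflict inside $\sigma\cup\tau\cup\bigcup_{v\notin Y}L_v$ joins every pair of its unassigned variables. Look for a set $W$ of vertices of either of the following kinds:

(i) $W=\{v\}$, and more than $h^2$ points of $L_v$ are not live under $\sigma\cup\tau$;

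(ii) $|W|\le3w$, and $W$ spans more than $h^2|W|$ edges of $G$.

If there is one, add it to $Y$. If still $|Y|<2u$, extend $\tau$ to $W$ within $\mathcal F$, update $G$ and repeat.

Suppose that $|Y|$ reaches $2u$. At that moment $|Y|\le4w$. Each step exhibited more than $h^2|W|/k^2$ conflicts involving a variable of $W$. All of them lie in $\mathcal C(\sigma,L,Y,\tau)$ for the final $Y$ and $\tau$. In case (i) this holds because the points of $L_v$ are live under $\sigma$, so each exhibited conflict also uses a point of $\tau$.

The sets $W$ are disjoint, so a conflict is exhibited at most $k$ times. Thus $\mathcal C(\sigma,L,Y,\tau)$ contains more than $h^2(|Y|-u)/k^3\ge h|Y|$ conflicts, contradicting sparseness.

The process therefore stops with $|\tau|<2u$ and no set of either kind. Put $\sigma^+=\sigma\cup\tau$, and delete from the lists the points that are not live under $\sigma^+$. Every vertex of $G$ retains at least $h^4-h^2$ points.

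**Step 2: closure and extension.** Call a set $X$ of vertices *closed* if every other vertex has at most $h^3$ edges into $X$. Intersections of closed sets are closed. The least closed set $\mathrm{cl}(X)$ containing $X$ is obtained by adding violating vertices one at a time. After $j$ additions we have $h^3j\le h^2(|X|+j)$, as long as $|X|+j\le3w$. It follows that
$$|\mathrm{cl}(X)|\le(1+2/h)|X|\qquad\text{if }|X|\le2w.\tag{10}$$

Call an assignment to vertices of $G$ *proper* if it uses list points and its union with $\sigma^+$ is consistent. When a proper assignment is extended to a vertex $v$, each excluded list point accounts for a different edge from $v$ to an assigned vertex.

Let $\pi$ be a proper assignment to a closed set $X$. Let $X'\supseteq X$ have at most $3w$ vertices, and let $v\in X'\setminus X$. At least $h^4-h^2-h^3\ge(1-2/h)h^4$ points of $v$ extend $\pi$ properly.

Each such choice extends properly to all of $X'$. Indeed, every subset of $X'$ has average degree at most $2h^2$, so the remaining vertices can be ordered with at most $2h^2$ edges from each to its predecessors. Each also has at most $h^3$ edges to $X$ and at most $2h^2$ to $v$. Since $h^3+4h^2<h^4-h^2$, greedy extension succeeds.

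Consequently, if $|X|\le w$ and $\pi$ is proper on $\mathrm{cl}(X)$, then
$$\sigma^+\cup\pi|_X\ \text{ is $w$-robust.}\tag{11}$$
The witnessing family consists of the assignments $\tau'$ to sets $X'$ of at most $w$ further vertices such that $\pi|_X\cup\tau'$ extends properly to $\mathrm{cl}(X\cup X')$.

**Step 3: a random walk.** Walk down $w$ levels from $\sigma$. Keep a proper assignment $\pi$ to the closure of the set of vertices of $G$ branched on so far. If the next variable already has a value in $\sigma^+\cup\pi$, follow that value. Otherwise call the step *free*: choose uniformly among the points of this variable that extend $\pi$ properly, and then extend $\pi$ to the new closure.

The walk ends at a subset of an assignment of the form (11), and hence at a $w$-robust node. By (10), applied to the variables of the free steps, at most $2u+2w/h\le4w/h$ steps are not free.

Fix a final node and a set $R$ of at least $(1-4/h)w$ steps. The points of that node at the steps in $R$ all lie in $L$ with probability at most $2(h^4/s)^{|R|}$. Given $L$, the probability of reaching the node with exactly these free steps is at most $((1-2/h)h^4)^{-|R|}$, and it is zero unless those points lie in $L$. The product of the two bounds is at most $2e^{4w/h}s^{-(1-4/h)w}$.

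There are at most $(eh/4)^{4w/h}\le s^{w/h}$ choices of $R$, and $e^4\le s$. So no node is reached with probability greater than $2s^{-(1-6/h)w}$, which proves the lemma. ∎

**Lemma 7.** *W.h.p., $\ln T_{w_2}\ge ng(i_2/n)-O(n/\ell)$.*

*Proof.* Assume the conclusions of Lemmas 1, 2, 4 and 5, and fix an ordering. We apply Lemma 6 in phases. The number of phases is bounded independently of $n$, so a constant factor lost in each phase is negligible.

Let $i_0$ be the least multiple of $w_1$ with $s_{i_0}\le\ell^{2K}$. Apply Lemma 6 with $h=h_1$ on levels $0,w_1,\dots,i_0-w_1$. The first phase uses Lemmas 1 and 4(a). The later ones use Lemma 4(b) and $2u_1\le w_1$. Since $s_i$ is nonincreasing and $(\ln s_i)/h_1\le1/\ell$, the number of $w_1$-robust nodes on level $i_0$ is at least
$$\exp\Big(\sum_{j<i_0}\ln s_j-O(n/\ell)\Big).\tag{12}$$

Let $\beta_0$ be one of these nodes. Use its witnessing family to assign its irregular variables, of which there are at most $u_1$. The result $\beta$ is a $2u_1$-robust base.

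The ordering below $\beta_0$ induces an ordering below $\beta$: whenever it branches on a variable of $\beta\setminus\beta_0$, follow the value prescribed by $\beta$. Distinct nodes on a level of the induced ordering come from distinct nodes below $\beta_0$. Each original node is a subset of the induced one. It therefore suffices to count robust nodes in the induced ordering.

Starting from $\beta$, apply Lemma 6 with $h=h_2$ every $w_2$ levels. Extensions of $\beta$ are narrow, so Lemma 4(c) covers the phases that start on levels up to $i_1$. By (6), these phases produce at least $\ell^{9Kt/10}$ nodes that are $w_2$-robust.

In each later phase that starts on a level $i\le i_2$, discard the nodes that are not spread as in Lemma 5. At most $\ell^{3Kt/4}$ are discarded, so at least half remain. Since $2u_2\le w_2$, Lemma 6 applies to the rest. Their number increases, so the argument can be repeated until level $i_2$ is passed.

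On each of these at most $3t$ levels, the loss relative to $\ln s_j$ is $O(\ln\ell/h_2)$. The total loss is $O(n/\ell)$. Passing from $\beta_0$ to $\beta$ omits terms $\ln s_j$ of total at most $u_1\ell$. Hence the number of $w_2$-robust nodes below $\beta_0$ is at least
$$\exp\Big(\sum_{i_0\le j<i_2}\ln s_j-O(n/\ell)\Big).$$
Multiplying by (12) and using (2) completes the proof. ∎

## 4. Main results

**Theorem 1.** *Fix $k\ge2$ and $1/k<\rho_1\le\rho_2$. There are constants $C$ and $d_0$ with the following property. If $d\ge d_0$, $p$ and $r$ are fixed and satisfy (1), then w.h.p. every backtracking algorithm with look-ahead at most $n/\ln^2d$ visits at least*
$$\exp\big(n[F(r)-C\varepsilon_d]\big)$$
*nodes on an instance of Model GB.*

*Proof.* For $w\le n/\ell^2\le w_2$ we have $T_w\ge T_{w_2}$. Since $\ln s_{i_2}\sim2K\ln\ln\ell$, equation (3) gives
$$g(\xi)-g(i_2/n)\sim\frac{(2K\ln\ln\ell)^2}{2\kappa}=O(\varepsilon_d).$$
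The theorem follows from Lemma 7 and (2). ∎

The base $e^{F(r)}$ grows like a positive power of $d$. Theorem 1 shows that these algorithms can divide it by at most $1+O(\varepsilon_d)$. The next theorem shows that the triple logarithm in $\varepsilon_d$ is necessary.

**Theorem 2.** *Fix $k,\rho_1,\rho_2$ as above and $0<\gamma<1$. If $d$ is sufficiently large and (1) holds, then for all large $n$ the average number of nodes visited by forward checking with a fixed variable order on Model GB is at most*
$$\exp\Big(n\Big[F(r)-\frac{\gamma\,\xi}{2(k-1)}\,\varepsilon_d\Big]\Big),\qquad\text{where }\xi=(k\rho)^{-1/(k-1)}.$$

*Proof.* In the Poisson model, a fixed assignment of size $i$ is consistent with probability $\exp(-\nu\binom ik)$. Each point of an unassigned variable is not live with probability $1-s_i/d$. These are increasing events in independent variables. By Harris's inequality, the probability $\omega_i$ that a given variable has no live point is at least $(1-s_i/d)^d$.

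Consistency and the events for different variables depend on disjoint sets of constraints. By (2), the expected number of expanded nodes on level $i$ is thus at most
$$\exp\big(ng(i/n)-(n-i)\omega_i+o(n)\big).$$
Let $i^*$ be the last level with $s_i\ge\frac14\ln\ell$. We consider three cases.

**Case 1.** If $i\le i^*$, then by (3),
$$g(\xi)-g(i/n)\ge g(\xi)-g(i^*/n)\sim\frac{(\ln\ln\ell)^2}{2\kappa}=\frac{\xi\,\varepsilon_d}{2(k-1)}.$$

**Case 2.** If $i^*<i\le(1+\xi)n/2$, then $\omega_i\ge e^{-2s_i}\ge\ell^{-1/2}$. So $(n-i)\omega_i\ge(1-\xi)n/(2\sqrt\ell)$.

**Case 3.** If $i>(1+\xi)n/2$, then $g(\xi)-g(i/n)$ is at least a positive constant times $\ell$.

For large $d$, the savings in Cases 2 and 3 exceed that in Case 1. Each expanded node has at most $d$ children. Summing over the levels and using $F(r)=g(\xi)+O(\ell/d)$ proves the theorem. ∎

The proof explains the form of $\varepsilon_d$. Empty domains start to affect the exponent when $e^{-s_i}$ is about $1/\ln d$, that is, when $s_i$ is about $\ln\ln d$. By (3), cutting the tree there saves about $(\ln s_i)^2/(2\kappa)$.

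**Theorem 3.** *Under the assumptions of Theorem 1, with $d_0$ large enough, there is a constant $c>0$ depending only on $k,\rho_1,\rho_2$ such that for $1\le w\le n/\ln^2d$, w.h.p.*
$$c\,\frac{(\ln\ln\ln d)^2}{\ln d}\ \le\ F(r)-\frac1n\ln T_w\ \le\ C\,\frac{(\ln\ln\ln d)^2}{\ln d}.$$
*For large $n$, the same bounds hold with $ET_w$ in place of $T_w$.*

*Proof.* Forward checking has look-ahead 1, so it visits at least $T_1\ge T_w$ nodes. Theorem 2 and Markov's inequality give the left inequality in both forms. The proof of Theorem 1 gives the right inequality in both forms, after increasing $C$ if necessary. ∎

Thus the best dynamic ordering, combined with consistency checks on a linear number of variables, improves the saving of forward checking by at most a constant factor.

## 5. Conclusions and future work

We have shown that, for large fixed domains and under condition (1), the exponent $F(r)$ of Xu and Li is almost optimal among backtracking algorithms with arbitrary variable orderings and look-ahead up to $n/\ln^2d$. Out of an exponent of order $\ln d$, the largest possible saving has order $(\ln\ln\ln d)^2/\ln d$. This holds both with high probability and on average. The proof needs $d$ to be extremely large, and it makes no prediction for the domain sizes used in experiments.

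Several questions remain. The constants in Theorems 1 and 2 differ, and we do not know whether forward checking attains the best one. Our bound does not cover nogood learning, or branching that splits a domain into two parts, which can be exponentially stronger on special instances [12]. Nor does it bound the cost of finding just one solution of a satisfiable instance.

## Appendix

*Proof of Lemma 1.* We follow the method of [6], [15] and [16], keeping track of the dependence on $d$. Put $\theta=d^{-6(k+1)}$ and $Q=\theta n/k$.

Call a constraint *heavy* if, for some values of $k-1$ of its variables, it forbids at least $d/2$ values of the remaining one. Since $p<1/d$, this has probability at most $kd^{k-1}2^dd^{-d/2}\le\theta^k$.

Consider a set of $j\le Q$ constraints that covers $y$ variables and has $j'$ heavy members. Its *excess* is $\eta=(k-1)j-y$. The expected number of sets with these parameters is at most
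$$\binom ny\frac{(rn)^j}{j!}\Big(\frac yn\Big)^{kj}2^j\theta^{kj'}\le(2ke^{k+1}r)^j\Big(\frac yn\Big)^{\eta}\theta^{kj'}.$$
Here $y/n\le\theta$. Also $2ke^{k+1}r\theta^{1/6}\le1/2$, since $r\le\rho_2\ell d^k$.

Suppose that $\eta+kj'\ge j/6$. The bound is then at most $2^{-j}kj/(\theta n)$ if $\eta\ge1$, and at most $2^{-j}n$ if $\eta\ge-1$. There are $O(j^2)$ choices of $y$ and $j'$. Hence w.h.p. no set of $j\le Q$ constraints satisfies
$$\eta+kj'\ge j/6\quad\text{together with}\quad\big(\eta\ge1\big)\ \text{ or }\ \big(\eta\ge-1\text{ and }j\ge Q/d\big).\tag{13}$$

An *obstruction* for an assignment $\tau$ is a set of constraints that no complete extension of $\tau$ satisfies. A minimal obstruction is connected, so $\eta\ge-1$.

Consider a variable of a minimal obstruction that is not assigned by $\tau$ and lies in none of its heavy members. This variable lies in at least three members. Otherwise we could satisfy the other members by minimality, and then choose a value of the variable that satisfies its own one or two. Thus $kj\ge3(y-|\tau|-kj')$, which gives
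$$\eta+kj'\ge j/3-|\tau|.\tag{14}$$
By (13), an assignment of size at most $Q/(6d)$ has no minimal obstruction of size between $Q/d$ and $Q$.

We next show that a minimal obstruction for the empty assignment has $\eta\ge1$. Each constraint forbids fewer than $d^{k-1}$ tuples, so it can be satisfied after any one of its variables is fixed. By minimality, each member therefore shares at least two variables with other members.

Delete the unshared variables from the incidence graph of the obstruction. What remains is connected, has minimum degree at least 2, and has $\eta$ more edges than vertices. If $\eta\le0$, it is a cycle. Each constraint then rules out fewer than $d$ pairs of values of its two shared variables, since ruling out a pair takes $d^{k-2}$ forbidden tuples. Orient the cycle, and give each shared variable a value that it takes in no pair ruled out by the next constraint. This extends to an assignment satisfying the obstruction, a contradiction. So $\eta\ge1$. By (13) and (14), the empty assignment has no obstruction of size at most $Q$.

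Let $\mathcal F$ consist of the assignments of size at most $w_0=\lfloor Q/(6d)\rfloor$ that have no obstruction of size at most $Q$. This family is nonempty and closed under subsets, and its members are consistent.

Suppose that some $\tau\in\mathcal F$ with $|\tau|<w_0$ has no extension in $\mathcal F$ to a variable $v$. Then each of its $d$ extensions to $v$ has a minimal obstruction of size at most $Q$, and hence of size less than $Q/d$. The union of these is an obstruction for $\tau$ of size less than $Q$, a contradiction. Therefore the empty assignment is $w_0$-robust, and $w_0\ge2u_0$. ∎
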